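# Simple Polytopes and Proper Karush-Kuhn-Tucker Conditions: How Far the Generalized Abadie Condition Can Be Relaxed by Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Rizvi obtained proper Karush-Kuhn-Tucker (PKKT) conditions at Borwein-properly efficient points of smooth problems. They assumed that the linearizing cone lies in the intersection of $\ell$ contingent cones, one for each objective. We determine exactly how far this assumption can be relaxed by taking closed convex hulls of partial intersections. Such a relaxation is specified by a nonempty family $\mathcal F$ of sets of objectives. It yields PKKT conditions at Borwein-properly efficient points of all smooth problems in $n$ variables if and only if every simple polytope of dimension less than $n$, with facets labelled by distinct objectives, has a vertex whose labels all lie in one member of $\mathcal F$. When this criterion fails, we construct a counterexample with linear objectives and one polynomial constraint. We deduce sharp lower bounds on the size and number of the sets in $\mathcal F$.

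**Keywords** Multiobjective optimization, Regularity conditions, Borwein-properly efficient solutions, Proper Karush-Kuhn-Tucker conditions, Simple polytopes.

**AMS subject classification.** 90C29, 90C46, 52B05

## 1 Introduction

In multiobjective optimization, several functions are minimized over a common feasible set. The solutions of interest are the *efficient points*, at which no objective can be improved without worsening another. Kuhn and Tucker [1], Geoffrion [2] and Borwein [3] proposed notions of *proper efficiency* that exclude degenerate trade-offs. A basic question is when a properly efficient point satisfies the *proper Karush-Kuhn-Tucker* (PKKT) conditions, in which every objective has a positive multiplier.

The answer requires a regularity condition. Conditions of Abadie type place a linearizing cone inside a contingent cone, while conditions of Guignard type [4] only place it inside the closed convex hull. Maeda [5] obtained PKKT conditions at efficient points from $\ell$ inclusions of Guignard type, each involving all but one of the $\ell$ objectives. Burachik and Rizvi introduced the *generalized Abadie regularity condition* (GARC), whose contingent cones involve one objective each. They showed that it gives PKKT conditions at Geoffrion-properly efficient points [6] and at Borwein-properly efficient points [7]. Xiao, Tuyen, Wen and Yao [8] treated Geoffrion-properly efficient points under a weaker condition, still of Abadie type. Haeser and Ramos [9] and Stein and Volk [10] identified weakest *constraint qualifications*, that is, conditions on the constraints alone which work for all objectives. Convex hulls cannot be inserted freely into multiobjective optimality conditions: see [11, 12], and the second-order example of Feng and Li [13].

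Our aim is to decide exactly where closed convex hulls can be inserted into GARC without losing the theorem of [7]. The answer depends on the number $n$ of variables, and is governed by the simple polytopes of dimension less than $n$ (Theorem 3.3). It has the following consequences for Borwein-properly efficient points of smooth problems.

- Each contingent cone in GARC can be replaced by its closed convex hull if and only if $\min\{n,\ell\}\le2$.
- For $n=3\le\ell$, inclusions involving pairs of objectives suffice if and only if the omitted pairs form a forest.
- For $n=4$, the least sufficient number of inclusions involving at most three objectives each is $\binom\ell3-\Theta(\ell^{5/2})$.

The positive half of the result contains the theorem of [7]. It also applies at points where GARC, each of Maeda's inclusions, and the constraint qualifications of [9, 10] fail (Example 3.1).

Section 2 introduces the regularity conditions and proves two lemmas on polyhedral cones. Section 3 contains the characterization and the lower bounds.

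## 2 Preliminaries

For vectors, $x\leqq y$ and $x<y$ are understood coordinatewise. We write $[\ell]:=\{1,\dots,\ell\}$. Cones contain the origin and need not be convex. We consider the problem

$$
(\mathrm P)\qquad \min\ f(x):=(f_1(x),\dots,f_\ell(x))\quad\text{subject to}\quad g_j(x)\le0,\quad j=1,\dots,m,
$$

where all $f_i,g_j:\mathbb R^n\to\mathbb R$ are continuously differentiable. The feasible set is denoted by $X$. For $\bar x\in X$, let $I(\bar x):=\{j\mid g_j(\bar x)=0\}$, and let $\nabla f(\bar x)$ be the $\ell\times n$ Jacobian matrix.

**Definition 2.1** The *contingent cone* $T(Y;\bar y)$ to a set $Y$ at $\bar y\in Y$ consists of all limits of sequences $t_k(y_k-\bar y)$ with $t_k>0$, $y_k\in Y$ and $y_k\to\bar y$.

This cone is closed, and $T(Y;0)=Y$ when $Y$ is a closed cone. If $h$ is continuously differentiable, $t_k>0$, $x_k\to\bar x$ and $t_k(x_k-\bar x)\to d$, then

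$$
t_k\big(h(x_k)-h(\bar x)\big)\to\nabla h(\bar x)^Td; \tag{1}
$$

see [7, Lemma 2.2].

**Definition 2.2** Consider the system

$$
\sum_{i=1}^\ell u_i\nabla f_i(\bar x)+\sum_{j\in I(\bar x)}v_j\nabla g_j(\bar x)=0,\qquad u\geqq0,\quad v\geqq0. \tag{2}
$$

*Weak KKT conditions* hold at $\bar x$ if (2) has a solution with $u\neq0$. *PKKT conditions* hold if it has a solution with $u>0$.

### 2.1 Proper Efficiency

A point $\bar x\in X$ is *efficient* if $x\in X$ and $f(x)\leqq f(\bar x)$ imply $f(x)=f(\bar x)$. Geoffrion's definition, including the requirement of efficiency, can be written as a single inequality.

**Definition 2.3** (See [2]) A point $\bar x\in X$ is *Geoffrion-properly efficient* if, for some $c>0$,

$$
\max_i\big(f_i(\bar x)-f_i(x)\big)\le c\,\max_i\big(f_i(x)-f_i(\bar x)\big)\qquad\text{for all }x\in X. \tag{3}
$$

**Definition 2.4** (See [3]) An efficient point $\bar x$ is *Borwein-properly efficient* if

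$$
T\big(f(X)+\mathbb R^\ell_+;f(\bar x)\big)\cap(-\mathbb R^\ell_+)=\{0\}.
$$

Geoffrion-proper efficiency implies Borwein-proper efficiency [3, Proposition 1].

### 2.2 Regularity Conditions

Fix $\bar x\in X$. For $S\subseteq[\ell]$, put

$$
M^S:=\{x\in X\mid f_i(x)\le f_i(\bar x),\ i\in S\},
$$

$$
L(M^S;\bar x):=\{d\mid\nabla f_i(\bar x)^Td\le0,\ i\in S;\ \ \nabla g_j(\bar x)^Td\le0,\ j\in I(\bar x)\}.
$$

As in [7], we write $M^i:=M^{\{i\}}$ and $M:=M^{[\ell]}$. Then GARC is the inclusion

$$
L(M;\bar x)\subseteq\bigcap_{i=1}^\ell T(M^i;\bar x).
$$

Set $T_S:=\bigcap_{i\in S}T(M^i;\bar x)$, with $T_\emptyset:=T(X;\bar x)$. By (1),

$$
T(M^S;\bar x)\subseteq T_S\subseteq T(X;\bar x)\cap L(M^S;\bar x). \tag{4}
$$

Throughout, $\mathcal F$ is a nonempty family of subsets of $[\ell]$. A set is *covered* if it is contained in some member of $\mathcal F$.

**Definition 2.5** The *regularity condition* $\mathrm{RC}(\mathcal F)$ holds at $\bar x$ if

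$$
L(M;\bar x)\subseteq\operatorname{cl\,conv}T_S\qquad\text{for every }S\in\mathcal F.
$$

**Remark 2.1** GARC implies $\mathrm{RC}(\mathcal F)$ for every $\mathcal F$. For the family of singletons, $\mathrm{RC}(\mathcal F)$ reads

$$
L(M;\bar x)\subseteq\bigcap_{i=1}^\ell\operatorname{cl\,conv}T(M^i;\bar x), \tag{5}
$$

which is the reverse of the inclusion in [7, Lemma 2.3]. Maeda's condition [5] requires $L(M;\bar x)\subseteq\operatorname{cl\,conv}T(M^S;\bar x)$ for all $S$ with $|S|=\ell-1$.

### 2.3 Labelled Polytopes

We use standard facts about polyhedra from [14]. A polytope of dimension $p$ is *simple* if each vertex lies in exactly $p$ facets.

**Definition 2.6** A *labelled polytope* is a simple polytope of dimension at least one whose facets carry distinct labels from $[\ell]$. Not all labels need be used. For a vertex $z$, let $B(z)$ be the set of labels of the facets containing $z$.

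The family $\mathcal F$ is *$r$-blocking* if every labelled polytope of dimension less than $r$ has a vertex $z$ for which $B(z)$ is covered.

Two lemmas are needed for Theorem 3.1. The first is a conic relative of Milman's converse to the Krein-Milman theorem. Note that a one-dimensional face of a polyhedral cone may be a ray or a line.

**Lemma 2.1** Let $P$ be a polyhedral cone, let $D\subseteq P$ be a closed cone, and let $\bar y\ne0$ lie in a one-dimensional face of $P$. If $\bar y\in\operatorname{cl\,conv}D$, then $\bar y\in D$.

*Proof.* We may assume $\|\bar y\|=1$. Faces of polyhedral cones are exposed, so there is a linear function $\sigma$, nonnegative on $P$, whose zeros in $P$ form the given face. In particular, $\sigma(\bar y)=0$ and all these zeros lie in $\mathbb R\bar y$.

Suppose that $\bar y\notin D$. Then the compact set

$$
\{y\in D\mid\|y\|=1,\ \bar y^Ty\ge0\}
$$

does not meet $\mathbb R\bar y$. Hence $\sigma\ge\delta$ on this set for some $\delta>0$. It follows that

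$$
\delta\,\bar y^Ty\le\sigma(y)\qquad\text{for all }y\in D.
$$

Indeed, this holds by homogeneity when $\bar y^Ty\ge0$, and by nonnegativity of $\sigma$ otherwise. The inequality is linear, so it extends to $\operatorname{cl\,conv}D$. Taking $y=\bar y$ gives $\delta\le0$, a contradiction. □

The second lemma uses the perturbation device for removing degeneracy in linear programming [15].

**Lemma 2.2** Let $C\subseteq\mathbb R^\ell$ be a polyhedral cone of dimension at most $r$, and assume that $K:=C\cap(-\mathbb R^\ell_+)\neq\{0\}$. If $\mathcal F$ is $r$-blocking, then there are a covered set $B$ and a point $\bar y\in K\setminus\{0\}$ lying in a one-dimensional face of

$$
C_B:=\{y\in C\mid y_i\le0,\ i\in B\}.
$$

*Proof.* Choose a face $F$ of $C$ that is minimal among the faces meeting $K\setminus\{0\}$. If $\dim F=1$, take $B=\emptyset$, which is covered, and any nonzero $\bar y\in F\cap K$.

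Now let $\dim F=p+1$ with $1\le p<r$. Define

$$
V:=\operatorname{span}F,\qquad H:=\Big\{y\in V\ \Big|\ \sum_{i=1}^\ell y_i=-1\Big\},\qquad\Delta_0:=\{y\in H\mid y\leqq0\}.
$$

The convex set $\Delta_0$ meets $F$, and $\dim H=p$. We claim that

$$
\Delta_0\subseteq F. \tag{6}
$$

Otherwise, a segment in $\Delta_0$ would join a point of $F$ to a point of $V\setminus F$. It would meet the relative boundary of $F$. Thus a smaller face of $C$ would meet $K\setminus\{0\}$, contrary to the choice of $F$.

Call $B\subseteq[\ell]$ *basic* if $y\mapsto(y_i)_{i\in B}$ is a bijection from $H$ onto $\mathbb R^B$. In that case $|B|=p$. For $\varepsilon\in\mathbb R^\ell$ and basic $B$, let $y^B(\varepsilon)$ be the point of $H$ with $y_i=\varepsilon_i$ for all $i\in B$. For $j\notin B$, the function

$$
\varphi_{B,j}(\varepsilon):=y^B_j(\varepsilon)-\varepsilon_j
$$

is affine. It is nonconstant because $y^B(\varepsilon)$ does not depend on $\varepsilon_j$. There are finitely many such functions, so we can fix a small $\varepsilon>0$ such that all of them satisfy

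$$
\varphi_{B,j}(\varepsilon)\ne0, \tag{7}
$$

$$
\varphi_{B,j}(0)>0\ \Longrightarrow\ \varphi_{B,j}(\varepsilon)>0. \tag{8}
$$

Let $\Delta:=\{y\in H\mid y\leqq\varepsilon\}$. This set is bounded, since the sum of the coordinates is constant on $H$. Its interior in $H$ contains $\Delta_0$, so it is a polytope of dimension $p$.

Each vertex of $\Delta$ equals $y^B(\varepsilon)$ for some basic $B$. By (7), the inequalities active there are exactly those indexed by $B$. Near this vertex, $\Delta$ is therefore a translated orthant in the coordinates $(y_i)_{i\in B}$. Hence $\Delta$ is simple, and each facet is given by $y_i=\varepsilon_i$ for exactly one $i$. Label the facet by that index.

Since $\mathcal F$ is $r$-blocking, some vertex $y^B(\varepsilon)$ has a covered label set $B$. Put $\bar y:=y^B(0)$. For $j\notin B$ we have $\varphi_{B,j}(\varepsilon)\le0$, so (8) gives $\bar y_j\le0$. Thus $\bar y\in\Delta_0$, and (6) shows that $\bar y$ is a nonzero point of $F\cap K$.

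Finally, $\{y\in F\mid y_i=0,\ i\in B\}$ is a face of $C_B$ containing $\bar y$. It lies in the kernel of the surjective coordinate map $V\to\mathbb R^B$. This kernel has dimension $(p+1)-p=1$, so the face is one-dimensional. □

## 3 Main Results

### 3.1 Proper Karush-Kuhn-Tucker Conditions

We prove sufficiency under an assumption that follows from $\mathrm{RC}(\mathcal F)$ by (4). The relevant dimension is the rank of the objective gradients, which may be much smaller than $n$ and $\ell$.

**Theorem 3.1** *Let $\bar x$ be a Borwein-properly efficient point of (P) with $\operatorname{rank}\nabla f(\bar x)\le r$, and let $\mathcal F$ be $r$-blocking. Assume that*

$$
L(M;\bar x)\subseteq\operatorname{cl\,conv}\big(T(X;\bar x)\cap L(M^S;\bar x)\big)\qquad\text{for every }S\in\mathcal F. \tag{9}
$$

*Then PKKT conditions hold at $\bar x$.*

*Proof.* Put $A:=\nabla f(\bar x)$ and $C:=A\,L(M^\emptyset;\bar x)$. Then $C$ is a polyhedral cone of dimension at most $r$, and

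$$
K:=C\cap(-\mathbb R^\ell_+)=A\,L(M;\bar x).
$$

Tucker's theorem of the alternative [16] states that (2) has a solution with $u>0$ if and only if $K=\{0\}$. Suppose that $K\ne\{0\}$. Take $B$ and $\bar y$ from Lemma 2.2, and choose $S\in\mathcal F$ with $B\subseteq S$.

Consider the closed cone

$$
D:=T\big(f(X)+\mathbb R^\ell_+;f(\bar x)\big)\cap C_B.
$$

By (1), $A$ maps $T(X;\bar x)$ into the first cone of this intersection. Since $B\subseteq S$, it maps $L(M^S;\bar x)$ into the second. Applying $A$ to (9) therefore gives

$$
\bar y\in K\subseteq\operatorname{cl\,conv}D.
$$

Lemma 2.1, with $P=C_B$, yields $\bar y\in D$. As $\bar y\leqq0$ and $\bar y\neq0$, this contradicts Definition 2.4. □

**Remark 3.1** The family $\{[\ell]\}$ is $r$-blocking for every $r$. For this family, (9) follows from $L(M;\bar x)\subseteq T(X;\bar x)$, the weak Abadie condition of [8], and hence from GARC. Thus Theorem 3.1 contains [7, Theorem 3.2].

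We next turn any labelled polytope that violates Definition 2.6 into a counterexample. The example satisfies more than $\mathrm{RC}(\mathcal F)$: the full Guignard condition holds for every covered level set, including $M^\emptyset=X$.

**Theorem 3.2** *Suppose that $\mathcal F$ is not $n$-blocking. Then there is a problem (P) in $n$ variables, with $\ell$ linear objectives and one polynomial constraint, such that:*

*(i) the origin is Geoffrion-properly efficient;*

*(ii) $L(M^S;0)=\operatorname{conv}T(M^S;0)$ for every covered set $S$, and in particular $\mathrm{RC}(\mathcal F)$ holds at the origin;*

*(iii) weak KKT conditions fail at the origin.*

*Proof.* Take a labelled polytope $\Delta$ of dimension $p<n$ for which no set $B(z)$ is covered. Let $J$ be its set of labels. After a translation, we can write

$$
\Delta=\{z\in\mathbb R^p\mid a_i^Tz\le1,\ i\in J\},
$$

where the $i$th inequality defines the facet labelled $i$. Put $a_i:=0$ for $i\notin J$. For $x=(z,t)\in\mathbb R^p\times\mathbb R$, define

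$$
f_i(x):=a_i^Tz-t,\qquad P_S:=\{x\mid f_i(x)\le0,\ i\in S\},\qquad P:=P_{[\ell]}.
$$

If $(z,t)\in P$ and $t\le0$, then $a_i^Tz\le0$ for all $i$. Boundedness of $\Delta$ gives $z=0$, and then $t=0$. Consequently,

$$
P=\{(tz,t)\mid z\in\Delta,\ t\ge0\}. \tag{10}
$$

*Step 1. If $S$ is covered, then no one-dimensional face of $P_S$ meets $P\setminus\{0\}$.*

Otherwise, by (10), such a face contains a point $(z,1)$ with $z\in\Delta$. Let $B:=\{i\in S\mid a_i^Tz=1\}\subseteq J$. The smallest face of $P_S$ containing $(z,1)$ spans the subspace $\{x\mid f_i(x)=0,\ i\in B\}$. This subspace must therefore be the line through $(z,1)$. So $z$ is the only solution $z'$ of the equations $a_i^Tz'=1$, $i\in B$.

It follows that $z$ is a vertex of $\Delta$, that $|B|\ge p$, and that $B\subseteq B(z)$. Since $\Delta$ is simple, $B(z)=B\subseteq S$. Thus $B(z)$ is covered, a contradiction.

*Step 2. If $S$ is covered, then $P_S$ is generated, as a convex cone, by finitely many vectors outside $P\cup(-P)$.*

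Let $\Lambda:=P_S\cap(-P_S)$. If $\Lambda=\{0\}$, take one nonzero vector on each extreme ray of $P_S$. These vectors generate $P_S$. They avoid $P$ by Step 1, and they avoid $-P$ because $P_S\cap(-P)\subseteq\Lambda$.

If $\Lambda\ne\{0\}$, there is a vector $\lambda\in\Lambda$ outside $P\cup(-P)$. When $\dim\Lambda=1$, this follows from Step 1, since $\Lambda$ is a face of $P_S$. When $\dim\Lambda\ge2$, choose a nonzero $\lambda\in\Lambda$ with last coordinate zero and use (10).

Now let $w_1,\dots,w_q$ generate $P_S$. For every $s>0$, the vectors

$$
\lambda,\quad-\lambda,\quad w_1+s\lambda,\quad\dots,\quad w_q+s\lambda
$$

also generate $P_S$. For large $s$ they all lie outside the closed symmetric cone $P\cup(-P)$.

*Step 3. Construction of the constraint.*

Let $W$ be the union of the generating sets from Step 2 over all covered $S$. It is finite and nonempty. Define

$$
g(x):=\prod_{w\in W}\big(\|w\|^2\|x\|^2-(w^Tx)^2\big).
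$$

By the Cauchy-Schwarz inequality and its equality case,

$$
X=\{x\mid g(x)\le0\}=\bigcup_{w\in W}\mathbb Rw.
$$

Moreover, $\nabla g(0)=0$.

For $w\in W$, neither $w$ nor $-w$ lies in $P$. Hence both $f(w)$ and $f(-w)$ have a positive coordinate. Since $W$ is finite, a single constant $c$ satisfies (3), with $\bar x=0$, at all the points $\pm w$. By homogeneity it does so on $X$. This proves (i).

Let $S$ be covered. Since $\nabla g(0)=0$, we have $L(M^S;0)=P_S$. The set $M^S=X\cap P_S$ is a closed cone containing a generating set of $P_S$. Thus $\operatorname{conv}T(M^S;0)=P_S$. Together with (4) and $L(M;0)\subseteq L(M^S;0)$, this proves (ii).

The last coordinate of the equation in (2) reads $-\sum_iu_i=0$. This forces $u=0$ and proves (iii).

If $n>p+1$, add $n-p-1$ variables on which $f$ and $g$ do not depend. Each cone in (ii) is multiplied by $\mathbb R^{n-p-1}$, and (i)–(iii) remain true. □

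Combining the two theorems gives the characterization.

**Theorem 3.3** *Fix $n$, $\ell$ and a nonempty family $\mathcal F$ of subsets of $[\ell]$. For problems (P) with $n$ variables and $\ell$ objectives, the following are equivalent.*

*(a) $\mathcal F$ is $n$-blocking.*

*(b) In every such problem, PKKT conditions hold at each Borwein-properly efficient point satisfying $\mathrm{RC}(\mathcal F)$.*

*(c) In every such problem with linear objectives and one polynomial constraint, weak KKT conditions hold at each Geoffrion-properly efficient point satisfying $\mathrm{RC}(\mathcal F)$.*

*Proof.* Theorem 3.1 and (4) show that (a) implies (b). Since Geoffrion-properly efficient points are Borwein-properly efficient, (b) implies (c). Theorem 3.2 shows that (c) implies (a). □

The same criterion handles nested hulls. Let $E$ be an expression built from the cones $T(M^i;\bar x)$ by finitely many intersections and closed convex hulls. Let $S(E)$ be the set of indices occurring in it. Call $E$ *bare* if some $T(M^i;\bar x)$ occurs outside all hulls.

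An expression that is not bare is an intersection of hulls, so a further hull applied to it can be deleted. After such deletions, it takes the form $\bigcap_k\operatorname{cl\,conv}E_k$ with every $E_k$ bare. We then let $\mathcal F_E$ be the family of the sets $S(E_k)$.

**Corollary 3.1** *The condition $L(M;\bar x)\subseteq E$ guarantees PKKT conditions at Borwein-properly efficient points of all problems (P) with $n$ variables and $\ell$ objectives if and only if $E$ is bare or $\mathcal F_E$ is $n$-blocking.*

*Proof.* Induction on the expression gives $T_{S(E)}\subseteq E\subseteq L(M^{S(E)};\bar x)$. A bare expression is also contained in $T(X;\bar x)$, so Remark 3.1 settles the bare case.

Otherwise, apply these inclusions to each $E_k$. They show that $L(M;\bar x)\subseteq E$ follows from $\mathrm{RC}(\mathcal F_E)$ and implies (9) for $\mathcal F_E$. Theorems 3.1 and 3.2 complete the proof. □

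The following example shows the role of the rank in Theorem 3.1.

**Example 3.1** For $0\le\alpha\le\frac12$, consider

$$
\min\ (x_1-\alpha x_3,\ -x_1-\alpha x_3,\ x_2-\alpha x_3,\ -x_2-\alpha x_3)\quad\text{s.t.}\quad x_3^2-x_1^2-x_2^2\le0.
$$

Put $\rho:=(x_1^2+x_2^2)^{1/2}$. On $X$ we have $\max_if_i\ge(\frac1{\sqrt2}-\frac12)\rho$ and $|f_i|\le\frac32\rho$. So the origin is Geoffrion-properly efficient.

Let $\mathcal F:=\{\{1,2\},\{3,4\}\}$, and let $e_1,e_2,e_3$ be the coordinate vectors. If $d\in L(M^{\{1,2\}};0)$, then $d\pm se_2$ lie in the closed cone $M^{\{1,2\}}$ for large $s$. The same holds for $\{3,4\}$ with $e_1$. Hence $\mathrm{RC}(\mathcal F)$ and (5) hold for every $\alpha$. The family $\mathcal F$ is $2$-blocking, since it covers all singletons. It is not $3$-blocking, as the square with consecutive edge labels $1,3,2,4$ shows.

For $\alpha>0$ the rank is three. The third coordinate of (2) forces $u=0$, so even weak KKT conditions fail.

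For $\alpha=0$ the rank is two, and Theorem 3.1 gives PKKT conditions. Here $L(M;0)=\mathbb Re_3$ meets $T(X;0)=X$ only at the origin, so GARC and the weak Abadie condition fail. Each of Maeda's four inclusions fails too. For instance,

$$
M^{\{1,2,3\}}=\{x\mid x_1=0,\ x_2\le-|x_3|\}
$$

is a closed convex cone that does not contain $e_3$, and the other three cases are symmetric. Finally, the constraint does not depend on $\alpha$. By the case $\alpha>0$, it satisfies no constraint qualification that guarantees weak KKT conditions at properly efficient points for all choices of four objectives.

### 3.2 Lower Bounds for Regularity Conditions

By Theorem 3.3, lower bounds for the conditions $\mathrm{RC}(\mathcal F)$ are lower bounds for blocking families. We first determine how many objectives must appear together in one inclusion.

**Corollary 3.2** *Let $s:=\min\{n,\ell\}-1$.*

*(i) Every $n$-blocking family has a member with at least $s$ elements. The family of all $s$-element sets is $n$-blocking.*

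*(ii) A family having a member with at least $\ell-1$ elements is $n$-blocking. For $n\ge\ell$, these are the only $n$-blocking families.*

*(iii) Condition (5) guarantees PKKT conditions at Borwein-properly efficient points of all problems (P) with $n$ variables and $\ell$ objectives if and only if $\min\{n,\ell\}\le2$.*

*Proof.* A labelled polytope of dimension $p<n$ has at least $p+1$ facets, so $p\le s$. Each of its sets $B(z)$ has $p$ elements. Conversely, if $s\ge1$, a simplex of dimension $s$ can be labelled. This proves (i).

Every polytope has a vertex outside any given facet. So, for each label, some $B(z)$ omits it. Together with (i), this proves (ii). Part (iii) follows from (i) and Theorem 3.3. □

For $n<\ell$, the arrangement of the sets matters. By polarity, the sets $B(z)$ of a labelled $p$-polytope are the facets of a simplicial $p$-polytope whose vertices are named by distinct elements of $[\ell]$. Every such simplicial polytope arises in this way.

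**Corollary 3.3** *Let $\ell\ge3$.*

*(i) $\mathcal F$ is $3$-blocking if and only if the uncovered pairs form a forest on $[\ell]$.*

*(ii) $\mathcal F$ is $4$-blocking if and only if the uncovered pairs form a forest and no collection of uncovered triples forms a triangulated $2$-sphere.*

*(iii) Let $n\ge3$, and let $\Sigma$ be a triangulated $(n-2)$-sphere with vertices in $[\ell]$. Let $\mathcal F$ consist of all sets with at most $n-1$ elements, except the facets of $\Sigma$. Then $\mathcal F$ is $n$-blocking if and only if $\Sigma$ is not isomorphic to the boundary complex of a polytope.*

*Proof.* (i) Labelled polygons with no covered vertex correspond to cycles of uncovered pairs. A labelled segment with no covered vertex gives two uncovered singletons. With any third label, these produce a triangle of uncovered pairs. So segments impose no further restriction.

(ii) By Steinitz's theorem [14, Lecture 4], the triangulated $2$-spheres are, up to isomorphism, exactly the boundary complexes of simplicial $3$-polytopes. Combine this with (i).

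(iii) All sets with fewer than $n-1$ elements are covered. Hence $\mathcal F$ fails to be $n$-blocking exactly when $\Sigma$ contains a copy $\Gamma$ of the boundary complex of a simplicial $(n-1)$-polytope. In both complexes, each face of codimension one lies in exactly two facets. So $\Gamma$ contains every facet of $\Sigma$ adjacent to one of its own. The adjacency graph of the facets of $\Sigma$ is connected, and therefore $\Gamma=\Sigma$. □

**Remark 3.2** There is a triangulated $3$-sphere on eight vertices that is not the boundary complex of a polytope [17]. By (iii), omitting its facets leaves a valid regularity condition for five variables and eight objectives. Omitting the facets of a simplicial $4$-polytope does not. Thus polytopes cannot be replaced by arbitrary triangulated spheres in the criterion.

We finally count the inclusions. Let $N(n,k,\ell)$ be the least cardinality of an $n$-blocking family of subsets of $[\ell]$ with at most $k$ elements each. We use three results from extremal combinatorics, in which $p$ and $k$ are fixed and $\ell\to\infty$.

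- (Sós, Erdős and Brown [18]; see also [19].) The largest number $e(\ell)$ of triples on $\ell$ points containing no triangulated $2$-sphere is $\Theta(\ell^{5/2})$.
- (Erdős [20].) If a family of $p$-subsets of $[\ell]$ does not contain all $2^p$ transversals of any $p$ disjoint pairs, then it has $O(\ell^{\,p-1/2^{p-1}})$ members.
- (Rödl [21].) For $k\ge p$, all $p$-subsets of $[\ell]$ can be covered by $(1+o(1))\binom\ell p/\binom kp$ sets of size $k$.

**Theorem 3.4** *The following hold.*

*(i) $N(3,2,\ell)=\binom{\ell-1}2$ for $\ell\ge3$.*

*(ii) $N(4,3,\ell)=\binom\ell3-\Theta(\ell^{5/2})$ as $\ell\to\infty$.*

*(iii) For fixed $k\ge n-1\ge2$ and $\ell\to\infty$,*

$$
N(n,k,\ell)=(1+o(1))\binom{\ell}{n-1}\Big/\binom{k}{n-1}.
$$

*(iv) For $\ell\ge2n$, we have $N(n,\ell-1,\ell)=1$ and $N(n,\ell-2,\ell)=n$.*

*Proof.* (i) By Corollary 3.3(i), at most $\ell-1$ pairs can be omitted. Omitting the edges of a spanning tree attains this bound, and $\binom\ell2-(\ell-1)=\binom{\ell-1}2$.

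(ii) By Corollary 3.3(ii), at most $e(\ell)$ triples can be omitted. Conversely, take all pairs, together with all triples outside a largest family containing no triangulated $2$-sphere. The resulting family is $4$-blocking. Hence

$$
\binom\ell3-e(\ell)\le N(4,3,\ell)\le\binom\ell3-e(\ell)+\binom\ell2,
$$

and the estimate for $e(\ell)$ gives the claim.

(iii) Let $p:=n-1$, and let $\mathcal F$ be $n$-blocking with members of size at most $k$. Given $p$ disjoint pairs of labels, use each pair on two opposite facets of the $p$-cube. The sets $B(z)$ are then the transversals of these pairs, so some transversal is covered. By Erdős's theorem, only $o(\ell^p)$ sets of size $p$ are uncovered. Each member of $\mathcal F$ covers at most $\binom kp$ sets of size $p$, which gives the lower bound. A family covering all $p$-subsets is $n$-blocking, so Rödl's theorem gives the upper bound.

(iv) The first equality follows from Corollary 3.2(ii). For the second, take the complements of $n$ disjoint pairs. Every set with fewer than $n$ elements misses one of these pairs, so this family is $n$-blocking.

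Now let $\mathcal F$ have at most $n-1$ members, each of size at most $\ell-2$. For each $S\in\mathcal F$, choose a pair disjoint from $S$. These pairs form a graph with at least one and at most $n-1$ edges. Let $J_1,\dots,J_q$ be the vertex sets of its components that contain an edge.

For each $a$, take a simplex of dimension $|J_a|-1$ with facets labelled by $J_a$. The product of these simplices is a labelled polytope of dimension

$$
\sum_{a=1}^q(|J_a|-1)\le n-1.
$$

Each of its sets $B(z)$ omits exactly one element of each $J_a$, and therefore meets every chosen pair. So no $B(z)$ is covered, and $\mathcal F$ is not $n$-blocking. □
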